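# Personalized Pricing From Manipulable Social Ties: Price Floors and a Degree Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller can infer a buyer's valuation from the friends he interacts with, and buyers who know this can hide or fake interactions. Lin, Duan and Huang showed that with two buyers and two valuations, this costs the seller at most 8.3% of her revenue. We study their game with $k$ valuations on an arbitrary network, where the seller already knows some buyers' valuations and the buyers know one another's. A percolation process assigns each buyer a price floor, and every perfect Bayesian equilibrium earns the seller at least the revenue from charging these floors. The bound is attained on every network if valuations are equally likely, uniform-price revenue is nonincreasing in the price, hiding is cheap, and the seller is myopic. Under these conditions, on large random networks of mean degree $d$ with a vanishing fraction of known buyers, the worst equilibrium has a sharp transition at $d=k(\ln k+\ln\ln k)$ as $k$ grows. Above it, the seller extracts almost the entire surplus. Below it, she gains almost nothing over a uniform price, although $d\gg k$ would give her almost the entire surplus from unaware buyers. For a patient seller, we prove a threshold at $(1+o(1))k\ln k$ on networks whose unknown buyers follow only known influencers. Below that threshold, buyer awareness can reduce equilibrium revenue by an arbitrarily large factor.

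## 1. Introduction

People interact most with those who share their tastes [2]. A seller who sees social interaction data can therefore use what she knows about a few customers to price many others. Privacy rules increasingly require her to disclose this practice, and an informed buyer may stop talking to the friends who give him away.

Lin, Duan and Huang [1] modeled this conflict and solved it for two buyers with two possible valuations. They found that disclosure costs the seller at most 8.3% of her revenue, and they advised her to be transparent. They obtained partial results for larger networks and left the effect of network structure open.

Two valuations are a special case in an important respect. A low-valuation buyer never earns a surplus, so he behaves truthfully, and ruling out the low valuation identifies everyone else. With more valuations, the seller needs evidence from buyers who have their own reasons to mislead her.

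**Question 1.** *On a general network with many valuations, how much revenue can the seller count on in equilibrium?*

**Question 2.** *On which networks is transparency cheap for her?*

Our answers rest on one feature of the model in [1]: a tie is visible only if both friends take part in it. A buyer who is certain to pay his full valuation has no reason to manipulate. His refusal to interact then proves to the seller that a friend does not share his valuation. Truthfulness thus spreads upward, one valuation at a time, and we determine how far it spreads.

The main results are as follows. Unless stated otherwise, buyers know one another's valuations.

- *A bound for all equilibria.* For every network, prior, manipulation cost and discount factor, each buyer has an explicit price floor that holds in every equilibrium. The seller earns at least the revenue from charging the floors (Theorem 1).
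- *The exact worst equilibrium.* The bound is attained on every network if valuations are equally likely, uniform-price revenue is nonincreasing in the price, hiding is cheap, and the seller is myopic (Theorem 2).
- *A sharp transition.* Under those conditions, consider a large random network with $k\to\infty$ valuations and mean degree $\lambda k$, where $\lambda\to\infty$. The worst equilibrium acts as a price cap at the valuation of rank $e^\lambda/\lambda$. The seller's gain from learning rises from nothing to everything around degree $k(\ln k+\ln\ln k)$ (Theorem 3).
- *An unbounded cost of transparency.* On influencer networks with cheap hiding, disclosure can reduce even a patient seller's equilibrium revenue by an arbitrarily large factor (Theorem 4).
- *Robustness.* On random networks of somewhat larger degree, the revenue bound survives when buyers know only their friends (Theorem 5). If the seller can commit, a descending-price rule removes all manipulation on every network (Proposition 2).

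We do not prove that the bound is attained on random networks for a patient seller with a fixed valuation distribution. In that case we have only the lower bound.

Section 2 reviews earlier work, and Sections 3 and 4 give the model and benchmarks. Sections 5 and 6 analyze equilibria on arbitrary networks. Section 7 studies network structure, Section 8 gives extensions, and Section 9 concludes. Proofs are in the appendices.

## 2. Related Work

### 2.1 Strategic Behavior and Privacy in Social Networks

The closest work is [1], from which we take the payoffs, the observation rule and the notion of known buyers. With two valuations, it shows that low-valuation buyers never manipulate. It also shows that a known low-valuation buyer exposes his friends in a triangle, whereas known high-valuation buyers may be useless. These observations are the first step of our process.

Wei et al. [3] study strategic tie formation under network-based credit scoring. Acemoglu et al. [4] study network formation when private information leaks by percolation. Our process is a multitype relative of bootstrap percolation [5], with an activation rule resembling Grundy's least-missing-value rule [6].

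### 2.2 Price Discrimination with Concealment and Disclosure

Conitzer et al. [7] and Belleflamme and Vergote [8] let consumers pay to hide from a monopolist. Ali et al. [9] and Sher and Vohra [10] let them present evidence about their valuations. In these models the means of hiding or disclosing is exogenous. Here, the evidence about one buyer depends on the incentives of others.

We use three classical ideas. The lowest member of a pool will not pay to join it, as in Diamond [11]. Pools then unravel, as in Grossman [12] and Milgrom [13]. Unraveling stops when silence has an innocent explanation, as in Dye [14]. Our contribution is to determine how far these forces reach in a network.

## 3. System Model

Buyers are the vertices of a finite, publicly known friendship graph $G$. Buyer $u$ has a type $\theta_u\in\{1,\dots,k\}$, where $k\ge2$. Types are independent and equal $j$ with probability $q_j>0$. Type $j$ values the product at $v_j$, with $0<v_1<\dots<v_k$.

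As in [1, Section 8], there is a set $K$ of *known buyers*. The seller knows their types, they interact truthfully, and they make no further purchases. The other buyers form the set $U$ of *unknown buyers*, and $N=|U|\ge1$.

### 3.1 Social Interactions in Stage I

Simultaneously, each buyer $u$ chooses $x_{uw}\in\{0,1\}$ for each friend $w$. His social utility is the sum over his friends of

$$
\begin{cases}(1-l)\,x_{uw}+l\,x_{wu}, & \theta_u=\theta_w,\\ -(c-r)\,x_{uw}-r\,x_{wu}, & \theta_u\ne\theta_w,\end{cases}\tag{1}
$$

where $0<l<1$ and $0<r<c$. This is the utility table of [1].

A buyer is *truthful* if he chooses $x_{uw}=1$ exactly for friends of his own type. Withholding an interaction from such a friend costs him $a=1-l$. Offering one to any other friend costs him $c-r$. Let $\kappa=\min\{a,c-r\}$.

### 3.2 Personalized Pricing in Stage II

A friendship is an *active tie* if $\min\{x_{uw},x_{wu}\}=1$. The seller observes the active ties. The unknown buyers then arrive in uniformly random order. She quotes each one a price, he buys if it is at most his valuation, and she sees his decision. Prices lie in $\{v_1,\dots,v_k\}$, since rounding a price up to the next valuation changes no purchase.

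A buyer's payoff is his social utility plus his purchase surplus. The seller discounts revenue by $\delta\in[0,1]$ per arrival. She is *patient* if $\delta=1$, as in [1], and *myopic* if $\delta=0$. Our proofs for a myopic seller also cover one who posts all prices at once.

### 3.3 Dynamic Bayesian Game Formulation

As in the two-buyer game of [1], the buyers know the type profile. Section 8.1 relaxes this assumption. The solution concept is perfect Bayesian equilibrium (PBE): all choices are sequentially optimal, and beliefs follow Bayes' rule wherever it applies. A PBE exists because the game is finite.

We write $R$ for expected undiscounted revenue per unknown buyer. It is at most the full surplus $W=\sum_j q_jv_j$.

The *random network* has $n$ buyers, and each pair are friends independently with probability $d/n$. Its known set is fixed in advance, with $|K|\to\infty$ and $|K|=o(n)$. Revenues on the random network are also averaged over $G$.

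## 4. Two Benchmarks

In the *no-learning benchmark*, the seller sees no interactions. She charges a uniform price and earns $\max_j v_jS_j$, where $S_j=\sum_{t\ge j}q_t$.

In the *undisclosed-learning benchmark*, she sees the active ties and all buyers are truthful. Let $\rho(y)$ be the largest solution in $[0,1]$ of $\rho=1-e^{-y\rho}$. It is positive exactly when $y>1$, and it tends to $1$ as $y\to\infty$.

**Lemma 1.** *On the random network with $q_j=1/k$, undisclosed learning earns at least $\rho(d/k)W-o(1)$ as $n\to\infty$, for every $\delta$.*

Thus $d\gg k$ suffices to extract almost everything from unaware buyers.

## 5. Reduction of the Equilibrium Space

We now let buyers respond to the seller's learning. The following objects depend only on $G$, $K$ and the type profile.

**Definition 1 (Certified buyers and floors).** For $j=1,\dots,k$ in turn, let $C_j$ be the smallest set that contains

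- every known buyer of type $j$, and
- every unknown buyer of type $j$ who has a friend in each of $C_1,\dots,C_j$.

Members of these sets are *certified*. The *floor* of an unknown buyer $u$ is

$$
f(u)=\min\big(\{\theta_u\}\cup\{j: u\text{ has no friend in }C_j\}\big).
$$

The *floor revenue* is $F=\frac1N\,\mathbb E\sum_{u\in U}v_{f(u)}$.

Adding friendships can only enlarge the certified sets and raise the floors.

Let $U_j=\{u\in U:f(u)\ge j\}$. Let $A_j$ be the set of members of $U_j$ with no friend in $C_j$, which we call *pool $j$*. Then

$$
U_1=U,\qquad U_{j+1}=U_j\setminus(C_j\cup A_j),\qquad U_{k+1}=\emptyset. \tag{2}
$$

Every unknown buyer is either certified or in exactly one pool.

The seller can imitate this construction with what she observes. Put $\hat U_1=U$. Let $\hat C_j$ consist of the known type-$j$ buyers and all buyers reachable from them along active ties, using only members of $\hat U_j$ after the start. Define $\hat A_j$ and $\hat U_{j+1}$ from $\hat U_j$ and $\hat C_j$ as above.

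**Lemma 2.** *If all members of $C_1,\dots,C_j$ are truthful, then $\hat C_i=C_i$, $\hat A_i=A_i$ and $\hat U_{i+1}=U_{i+1}$ for all $i\le j$, whatever the other buyers do.*

**Theorem 1.** *Fix any network, known set, prior, social parameters and discount factor. In every PBE, with probability one, all certified buyers are truthful and each unknown buyer $u$ is quoted at least $v_{f(u)}$. Moreover, $R\ge F$.*

*The same holds under any information structure for the buyers in which each knows his own type, his friends' types and his own floor.*

The bound holds however cheap manipulation is. It also clarifies the asymmetry found in [1]. If no known buyer has the lowest type, then $C_1$ is empty and every floor is $1$.

## 6. PBE Analysis: The Seller's Worst Equilibrium

Let $\gamma=\min_j(v_{j+1}-v_j)$, let $D$ be the largest degree of an unknown buyer, and let $T=\sum_{s=1}^{N-1}\delta^s$.

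**Theorem 2.** *Suppose that $q_j=1/k$, that $aD\le\gamma$, and that*

$$
v_j-\frac{k-t+1}{k-j+1}\,v_t\ \ge\ T\,(v_k-v_1)\qquad\text{for all } j<t. \tag{3}
$$

*Then, for every network and known set, there is a PBE in which each unknown buyer $u$ buys at price $v_{f(u)}$. Hence the lowest PBE revenue is exactly $F$.*

For a myopic seller, (3) says that the uniform-price revenue $v_jS_j$ is nonincreasing in $j$. Evenly spaced valuations on $[1,2]$ are an example. For a patient seller, (3) is restrictive. It holds when valuations are close in relative terms, for instance when $v_1\ge kN(v_k-v_1)$.

In this equilibrium, each pool cuts itself off from the rest of the network and interacts truthfully inside. A member of pool $j$ has no certified friend of type $j$, so he could be a truthful type-$j$ buyer. We show that all types from $j$ to $k$ are equally likely for him, even though the seller sees the whole network.

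By Theorem 1, this equilibrium gives every buyer, at every type profile, the lowest price that any equilibrium could give him.

## 7. Impact of Network Structure

### 7.1 A Sharp Transition on Random Networks

**Proposition 1.** *Fix $d$ and any prior, and define*

$$
\xi_1=1,\qquad \xi_{j+1}=\xi_j\,\rho(dq_j\xi_j). \tag{4}
$$

*On the random network, as $n\to\infty$, we have $|C_j|/n\to q_j\xi_{j+1}$ in probability, and*

$$
F\to v_1+\sum_{j=2}^k(v_j-v_{j-1})\,S_j\,\xi_j. \tag{5}
$$

For the rest of Section 7, types are equally likely and $v_j=Q\big((j-1)/k\big)$. The quantile function $Q:[0,1]\to(0,\infty)$ is fixed, continuous and strictly increasing. Put $\lambda=d/k$.

**Theorem 3.** *On the random network, let $n\to\infty$ and then $k\to\infty$, with*

$$
\lambda\to\infty,\qquad \frac{e^\lambda}{k\lambda}\to z\in[0,\infty].
$$

*Then undisclosed-learning revenue tends to $\int_0^1Q(s)\,ds$, while*

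$$
F\to\int_0^1Q(\min\{s,z\})\,ds. \tag{6}
$$

1. *For any $\delta$ and any social parameters, (6) is an asymptotic lower bound on revenue in every PBE.*
2. *If $\delta=0$, $(1-s)Q(s)$ is nonincreasing and $a\le\gamma/\ln n$, then (6) is the limit of the lowest PBE revenue.*

Write $d=k(\ln k+\ln\ln k+\tau)$. For fixed $\tau$ we get $z=e^\tau$, and part 2 gives three regimes.

| Degree | Lowest PBE revenue in the limit |
|---|---|
| $\tau\to-\infty$, with $d\gg k$ | $Q(0)$, the no-learning revenue |
| fixed $\tau<0$ | full surplus with prices capped at $Q(e^\tau)$ |
| $\tau\ge0$ | full surplus |

The term $k\ln\ln k$ comes from contagion. At degree $k(\ln k+\frac12\ln\ln k)$, almost every buyer has friends of all $k$ types, yet the first regime applies. The few buyers who lack a lower type are not certified. This leaves more buyers without a certified friend at the next level, until certification stops altogether.

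At lower degrees the shape of the network does not matter.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. As $k\to\infty$, $F\to Q(0)$ uniformly over all networks and known sets with $D\le(1-\varepsilon)k\ln k$.*

On these networks, the cost condition $aD\le\gamma$ of Theorem 2 can be met by a cost that does not depend on the number of buyers.

### 7.2 Effect on Buyer Payoffs

Awareness can hurt the buyers in the two-buyer game [1]. Below the transition this effect is large.

**Corollary 2.** *In the setting of Theorem 3(2) with $z=0$, consider the equilibrium constructed for Theorem 2. In probability, the fraction of same-type friendships that remain active tends to $0$. The ratio of the buyers' average payoff to their average payoff under undisclosed learning tends to $1/2$.*

Both sides of the market therefore lose from disclosure in this equilibrium. A buyer who withholds an interaction bears only the small cost $1-l$, while his friend loses $l$.

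### 7.3 A Patient Seller on Influencer Networks

An *influencer network of degree $d$* is one in which every unknown buyer has exactly $d$ friends, all of them known. The known buyers may be an arbitrarily small fraction of the population. Here we can allow any discount factor and a wider class of distributions.

**Theorem 4.** *Suppose that $Q(s')-Q(s)\ge\alpha(s'-s)$ for some $\alpha>0$ and all $s<s'$. Suppose also that $(1-s)Q(s)$ is nonincreasing on $[s^*,1]$ for some $s^*\in[0,1)$. Fix $\varepsilon\in(0,1)$ and any $\delta$, and let $k\to\infty$ with $d/k\to\infty$. On influencer networks of degree $d$, undisclosed learning earns $\int_0^1Q(s)\,ds-o(1)$, and:*

1. *If $d\ge(1+\varepsilon)k\ln k$, every PBE earns $\int_0^1Q(s)\,ds-o(1)$.*
2. *If $d\le(1-\varepsilon)k\ln k$ and $a\le\alpha/(kd)$, some PBE earns at most $\int_0^1Q(\min\{s,s^*\})\,ds+o(1)$.*

*Both statements also hold if buyers know only their own and their friends' types.*

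For a unimodal revenue curve, $Q(s^*)$ can be taken to be the monopoly price. If $Q(s)=\eta+s$ with $\eta$ small, the seller can lose nearly a quarter of her revenue. If $Q(s)=1/(1+\eta-s)$, then $s^*=0$ and her revenue can fall by the factor $(1+\eta)\ln(1+1/\eta)$. This factor is unbounded as $\eta\to0$. So with many valuations, a transparent seller is not guaranteed any fixed fraction of her undisclosed-learning revenue.

## 8. Extensions and Robustness

### 8.1 Buyers Who Know Only Their Friends

Suppose now that only the seller sees the whole random network, so that buyers have local information in the spirit of [15]. Each buyer observes his own type, who his friends are, and their types. He need not know his floor.

**Theorem 5.** *Fix $k$, $d$, the valuations and the social parameters, with $q_j=1/k$ and $\kappa\le v_k-v_1$. Suppose that $2\ln n\le|K|=o(n)$ and*

$$
\lambda=\frac dk>2+\ln\frac{k^2(v_k-v_1)}{\kappa}. \tag{7}
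$$

*Then, for any $\delta$, every PBE has $R\ge F-o(1)\ge(1-ke^{2-\lambda})W-o(1)$ as $n\to\infty$.*

If $\kappa>v_k-v_1$, nobody manipulates at any degree. If $(v_k-v_1)/\kappa$ is at most polynomial in $k$, a degree of order $k\ln k$ still gives almost the full surplus.

### 8.2 A Seller Who Can Commit

The seller's difficulty is that she cannot credibly charge a pool more than its floor. Suppose instead that she commits before Stage I to the following *descending rule*. In each connected component of the active ties, she starts at price $v_k$ and moves down one valuation after each refusal.

**Proposition 2.** *Let $K=\emptyset$, and let each buyer know at least his own and his friends' types. For every network, prior and choice of social parameters, all buyers are truthful in every equilibrium under the descending rule. A component of $m$ type-$j$ buyers pays $\max\{m-k+j,0\}\,v_j$ in total. On the random network with $q_j=1/k$, revenue is at least $\rho(d/k)W-o(1)$.*

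Announcing a binding pricing rule thus restores the guarantee of Lemma 1, which announcing only the use of the data may not do.

## 9. Conclusion

With many valuations, the revenue a transparent seller can count on is governed by a percolation of truthful behavior. Under the conditions of Theorems 3 and 4, transparency is almost free above a degree of about $k\ln k$, and below it the seller can lose her whole gain from learning.

Two problems remain open. One is the worst equilibrium on random networks for a patient seller with a fixed valuation distribution. She may want to experiment on large components inside a pool, which our construction does not allow. The other is the exact threshold on random networks when buyers know only their friends.

## Appendix A. Proofs of Lemma 2 and Theorem 1

We begin with three facts that hold under any information structure for the buyers in which each knows his own and his friends' types.

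**Fact A1.** *If a buyer uses an untruthful action with positive probability in equilibrium, then its expected purchase surplus, given his information, is at least $\kappa$.*

By (1), switching to the truthful action raises his social utility by at least $\kappa$, whatever the others do. His surplus after the switch is nonnegative.

**Fact A2.** *If, on the equilibrium path, the seller is certain that the arriving buyer has type at least $j$, then she quotes at least $v_j$.*

Both $v_j$ and any lower price are accepted for sure and reveal nothing. Quoting $v_j$, and continuing as if she had quoted the lower price, is strictly better.

**Fact A3.** *Consider any rule that sets all prices from what the seller sees before the first arrival. Then $R$ is at least the revenue of that rule. This also holds in the undisclosed-learning benchmark.*

Let $e_t$ be her expected equilibrium revenue from arrival $t$, minus that of the rule. Put $V_t=\sum_{s\ge t}\delta^{s-t}e_s$, with $0^0=1$. She can switch to the rule at any history, so $V_t\ge0$ for all $t$. Since $e_t=V_t-\delta V_{t+1}$,

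$$
\sum_te_t=V_1+(1-\delta)\sum_{t\ge2}V_t\ge0 .
$$

**Proof of Lemma 2.** Suppose $\hat U_i=U_i$ for some $i\le j$. An unknown type-$i$ buyer lies in $U_i$ exactly when he has friends in each of $C_1,\dots,C_{i-1}$. Hence $C_i$ is the set reached from the known type-$i$ buyers along friendships through type-$i$ members of $U_i$.

Members of $C_i$ are truthful, so all friendships among them are active. This gives $C_i\subseteq\hat C_i$. An active tie from $C_i$ to a member of $U_i$ leads to a type-$i$ buyer, who is then in $C_i$. This gives $\hat C_i\subseteq C_i$. It follows that $\hat A_i=A_i$ and $\hat U_{i+1}=U_{i+1}$, and induction on $i$ finishes the proof. ∎

**Proof of Theorem 1.** We use induction on $j$. Suppose that all members of $C_1,\dots,C_{j-1}$ are truthful with probability one, which is vacuous for $j=1$. By Lemma 2, $\hat U_j=U_j$ with probability one.

The seller can compute $\hat U_j$, so on the equilibrium path she is certain that its members have type at least $j$. By Fact A2, all members of $U_j$ are quoted at least $v_j$.

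An unknown member of $C_j$ knows that his type and his floor both equal $j$. His expected surplus from any equilibrium action is therefore zero, and by Fact A1 he is truthful. This completes the induction.

Finally, the seller can compute every $U_j$, and hence every floor. Since $f(u)\le\theta_u$, charging the floors earns $F$. Fact A3 gives $R\ge F$. ∎

## Appendix B. Proof of Theorem 2

**Step 1: The buyers' strategies.** Certified buyers are truthful. A buyer in $A_j$ offers to interact exactly with his same-type friends in $A_1\cup\dots\cup A_j$.

Two properties follow.

- (P1) A friendship is active exactly when its ends have the same type and are either both certified or in the same pool. Every other same-type friendship is withheld by exactly one end. That end is the uncertified one, or the one in the lower pool if both are uncertified.
- (P2) A type-$j$ member of $A_j$ is truthful. His type-$j$ friends are not in $C_j$, so they lie in pools of index at most $j$.

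Call a Stage I observation *regular* if it has positive probability under these strategies. By Lemma 2, a regular observation reveals all the sets $C_j$ and $A_j$, and hence all floors.

**Step 2: Beliefs after a regular observation.** We claim that the type of each $u\in A_j$ is uniform on $\{j,\dots,k\}$.

Fix a permutation of $\{j,\dots,k\}$. Given a profile $\theta$, apply the permutation to the types of all members of $A_j$, and call the result $\theta'$. We check that $\theta'$ has the same certified sets and pools as $\theta$.

- Levels below $j$ are unchanged, because the buyers of each type below $j$ are the same. In particular, $U_j$ is unchanged.
- At level $j$, no member of $A_j$ belongs to $C_j$ or has a friend in it. The search that builds $C_j$ examines only the types of members of $C_j$ and their friends. So $C_j$, $A_j$ and $U_{j+1}$ are unchanged.
- Higher levels depend only on the types in $K\cup U_{j+1}$, which are unchanged.

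The permutation preserves equality of types within $A_j$. By (P1), $\theta$ and $\theta'$ therefore produce the same observation. The map $\theta\mapsto\theta'$ is inverted by the inverse permutation, and all profiles are equally likely. This proves the claim.

**Step 3: The seller's strategy.** After a regular observation, the seller charges the floors. These prices are accepted for sure, so her beliefs do not change.

Compare this with any other continuation. Until it first exceeds a floor, the alternative earns at most the floor prices and learns nothing. Suppose it then quotes $v_t$ to a buyer with floor $j<t$.

- If he is in $A_j$, Step 2 shows that the expected immediate loss is the left side of (3).
- If he is certified, the loss is $v_j$, which is larger.

The later discounted gain over the floors is at most $T(v_k-v_1)$. By (3), charging the floors is optimal. After a deviation of her own, she updates by Bayes' rule and follows any optimal continuation.

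After an irregular observation, or a purchase decision of probability zero, she holds skeptical beliefs. A buyer still to be served who has an active tie to a known buyer must share that buyer's type. She assigns type $k$ to all others still to be served. These beliefs are feasible, since unknown buyers can withhold any tie and can form any tie with unknown friends. She charges the believed valuations, which is optimal and leaves no buyer any surplus.

**Step 4: The buyers' incentives.** Let one buyer $u$ deviate, and put $j=f(u)$. The members of $C_1,\dots,C_{j-1}$ remain truthful, so $u\in\hat U_j$ by Lemma 2. If the seller charges the floors she computes, he is quoted at least $v_j$. If she turns skeptical, he is quoted at least his valuation. So no deviation increases his surplus.

A deviation can raise his social utility only if he offers an interaction that Step 1 tells him to withhold. In that case $u\in A_j$, and $\theta_u>j$ by (P2). By (P1) the tie becomes active, and it leaves $A_j$. The members of $C_1,\dots,C_j$ are still truthful, so $\hat A_j=A_j$.

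In a regular observation no active tie leaves $\hat A_j$. The observation is therefore irregular, and $u$ loses his surplus, which was at least $\gamma$. He saves at most $aD\le\gamma$.

Hence the strategies and beliefs form a PBE with revenue $F$. By Theorem 1, no PBE earns less. ∎

## Appendix C. Proofs of Lemma 1 and Proposition 1

We use a standard result (see, e.g., [16]). In a random graph with $m$ vertices and edge probability $(y+o(1))/m$, the largest component has $(\rho(y)+o_p(1))m$ vertices. Moreover, for each $\epsilon>0$ there is an $L$ such that, with probability tending to one, at most $\epsilon m$ vertices lie in other components of size greater than $L$.

Everything in this appendix remains valid with edge probability $(d+o(1))/n$.

**Fact A4.** *Let $S$ be a set of $(q_j\xi+o_p(1))n$ unknown type-$j$ buyers, chosen without examining friendships between type-$j$ buyers. Then $(q_j\xi\rho(dq_j\xi)+o_p(1))n$ members of $S$ can be reached from known type-$j$ buyers by paths through $S$.*

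Only $o_p(n)$ friendships touch $K$, so the reached components of size at most $L$ contain $o_p(n)$ buyers. This gives the upper bound. If $\rho(dq_j\xi)>0$, each known type-$j$ buyer independently has a friend in the largest component with probability bounded away from zero. The number of these buyers tends to infinity in probability, which gives the lower bound.

**Proof of Lemma 1.** With truthful buyers, the seller knows the type of everyone joined to a known buyer by active ties. Apply Fact A4 with $\xi=1$ to each type, and then Fact A3. ∎

**Proof of Proposition 1.** Reveal all types first. We show by induction that $U_j$ contains $(q_t\xi_j+o_p(1))n$ buyers of each type $t\ge j$. This holds for $j=1$.

The set $U_j$ is determined by the friendships with an end of type below $j$. Fact A4 therefore applies to its type-$j$ members and gives $|C_j|=(q_j\xi_{j+1}+o_p(1))n$.

Friendships between type $j$ and higher types have not yet been examined. Each member of $U_j$ of higher type thus independently has a friend in $C_j$, with probability tending to

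$$
1-\exp\big(-dq_j\xi_j\,\rho(dq_j\xi_j)\big)=\rho(dq_j\xi_j).
$$

This proves the induction step. Hence $|U_j|/N\to S_j\xi_j$ in probability and in mean. Summing $v_{f(u)}=v_1+\sum_{j\ge2}(v_j-v_{j-1})\mathbf 1(u\in U_j)$ over $u$ gives (5). ∎

## Appendix D. Proofs of Theorem 3 and Corollaries 1 and 2

### D.1 Solving the Recursion

Put $y_j=\lambda\xi_j$. Then $y_1=\lambda$ and $y_{j+1}=y_j\rho(y_j)$, and we continue this recursion beyond $k$. Define

$$
h(s)=\frac{e^s-1}{s}=\int_0^1e^{st}\,dt,\qquad \Psi(y)=\int_0^yh(s)\,ds .
$$

The function $h$ is increasing, with $h(s)\ge e^{s/2}$ and $h(s+s')\le e^{s'}h(s)$ for $s,s'\ge0$. Also, $\Psi(\lambda)\sim e^\lambda/\lambda$ as $\lambda\to\infty$.

If $y_{j+1}>0$, then $y_{j+1}=y_j(1-e^{-y_{j+1}})$, which rearranges to

$$
y_j-y_{j+1}=\frac1{h(y_{j+1})}. \tag{A1}
$$

If $y_{j+1}=0$, then $y_j\le1$. In both cases,

$$
0\le y_j-y_{j+1}\le1. \tag{A2}
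$$

When $y_{j+1}>0$, integrating $h$ over $[y_{j+1},y_j]$ and using (A1) gives

$$
1\le\Psi(y_j)-\Psi(y_{j+1})\le\exp\big(1/h(y_{j+1})\big). \tag{A3}
$$

If $y_j>0$, the left inequality yields $0<\Psi(y_j)\le\Psi(\lambda)-(j-1)$. Therefore

$$
\xi_j=0\qquad\text{for all } j\ge\Psi(\lambda)+1. \tag{A4}
$$

Next, fix $\epsilon\in(0,1)$ and choose $B$ with $e^{-B}<\epsilon$. Let $J$ be the first index with $y_J<\lambda-B$. By (A2), $y_{j+1}\ge\lambda-B-1$ for all $j<J$. The right inequality in (A3) then gives

$$
J-1\ge(1-o(1))\big(\Psi(\lambda)-\Psi(\lambda-B)\big)=(1-e^{-B}-o(1))\,\frac{e^\lambda}{\lambda}.
$$

So for large $\lambda$,

$$
\xi_j\ge1-B/\lambda\qquad\text{for all } j\le(1-\epsilon)e^\lambda/\lambda. \tag{A5}
$$

### D.2 Proof of Theorem 3

Let $t_\pm=\min\{k,\lfloor(1\pm\epsilon)e^\lambda/\lambda\rfloor\}$. For a random type $\theta$ and any $t$,

$$
v_1+\sum_{j=2}^t(v_j-v_{j-1})S_j=\mathbb E\min\{v_\theta,v_t\}.
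$$

By (A4) and (A5), for large $\lambda$ the limit in (5) lies between $(1-B/\lambda)\,\mathbb E\min\{v_\theta,v_{t_-}\}$ and $\mathbb E\min\{v_\theta,v_{t_+}\}$. Let $k\to\infty$ and then $\epsilon\to0$. Continuity of $Q$ gives (6).

The statement on undisclosed learning follows from Lemma 1, and part 1 follows from Theorem 1. In part 2, condition (3) holds with $T=0$. The maximum degree is at most $\ln n$ with probability tending to one, and on that event Theorem 2 applies. Revenue is bounded, so the complementary event contributes $o(1)$. ∎

### D.3 Proof of Corollary 1

Consider a buyer with $d'\le(1-\varepsilon)k\ln k$ friends. A given type is missing among them with probability $\pi=(1-1/k)^{d'}\ge(1-o(1))k^{-1+\varepsilon}$. Two given types are both missing with probability $(1-2/k)^{d'}\le\pi^2$.

Put $m=\lceil k^{1-\varepsilon/2}\rceil$. By Chebyshev's inequality, for any fixed set of $m$ types,

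$$
\Pr(\text{none of them is missing})\le\frac1{m\pi}=O(k^{-\varepsilon/2}). \tag{A6}
$$

Apply this to $\{1,\dots,m\}$. It gives $f(u)\le m=o(k)$ with probability $1-o(1)$, so $F\to Q(0)$. ∎

### D.4 Proof of Corollary 2

Each type has $(\lambda/(2k)+o_p(1))n$ same-type friendships. Since $z=0$, the types below $\Psi(\lambda)+1$ are a vanishing fraction of all types.

Take a type $t\ge\Psi(\lambda)+1$. By (A4) and Appendix C, $|U_t|=o_p(n)$. For $j<t$, pool $j$ contains $((\xi_j-\xi_{j+1})/k+o_p(1))n$ buyers of type $t$. These sets are determined before friendships between type-$t$ buyers are examined. By (P1) and (A2), the active fraction of those friendships tends in probability to

$$
\sum_{j<t}(\xi_j-\xi_{j+1})^2\le\max_j(\xi_j-\xi_{j+1})\le1/\lambda .
$$

This proves the first claim.

An active same-type friendship gives its two ends total utility $2$. An inactive one is withheld by exactly one end and gives total utility $1$. Average social utility therefore falls from $(1+o(1))\lambda$ to $(\frac12+o(1))\lambda$. Purchase surplus is at most $Q(1)=o(\lambda)$ in both settings. ∎

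## Appendix E. Proof of Theorem 4

Let $M$ be the set of types missing among the friends of an unknown buyer $u$. Each type lies in $M$ with probability $\pi=(1-1/k)^d\to0$.

Under undisclosed learning, $u$ is identified unless $\theta_u\in M$. Fact A3 gives the benchmark claim.

If $d\ge(1+\varepsilon)k\ln k$, then $M=\emptyset$ with probability at least $1-k^{-\varepsilon}$, and in that case $f(u)=\theta_u$. Each buyer can compute his floor from his own and his friends' types. Theorem 1 thus proves part 1 under either information structure. It remains to prove part 2.

**Step 1: Separating the buyers.** Fix the types of the known buyers. For each unknown buyer, choose a PBE of the game in which he is the only unknown buyer. Play these equilibria independently, with product beliefs. No purchase is informative about another buyer, and no price depends on another buyer's action. The result is a PBE of the whole game, for every $\delta$ and under either information structure.

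**Step 2: Typical buyers.** Put

$$
J=\lceil s^*k\rceil+1,\qquad m=\lceil k^{1-\varepsilon/2}\rceil,\qquad \beta=\frac{\alpha(1-s^*)}{2Q(1)} .
$$

Call $u$ *typical* if $M$ meets $[J,J+m)$ and $|M\cap[J-i,J)|\le\beta i$ for all $1\le i<J$.

The first condition fails with probability $o(1)$, by (A6). The indicators of missing types are exchangeable, so their running averages form a reverse martingale with mean $\pi$. By Doob's maximal inequality, the second condition fails with probability at most $\pi/\beta=o(1)$. For atypical buyers we choose any PBE.

**Step 3: An equilibrium for a typical buyer.** Let $j$ be the least element of $M$ with $j\ge J$. Types above $j$ withhold all interactions, and the other types are truthful. An active tie reveals the buyer's type, and the seller then charges his valuation. If there is no active tie, she charges $v_j$.

A type above $j$ gains at least $\alpha/k\ge ad$ by hiding, and the other types gain nothing. Partial hiding and offers to friends of other types bring no benefit. So the buyer is best responding.

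With no active tie, the seller's belief is uniform on $(M\cap[1,J))\cup\{j,\dots,k\}$. Up to a common factor, price $v_j$ earns $v_j(k-j+1)$. We compare it with each other price $v_t$.

- If $t>j$, price $v_t$ earns $v_t(k-t+1)$. This is no larger, by the assumption on $(1-s)Q(s)$.
- If $J\le t<j$, it makes the same sales at a lower price.
- If $t=J-i$ with $i\ge1$, it earns at most $Q(1)\beta i+(v_j-\alpha i/k)(k-j+1)$. This is no larger, because $(k-j+1)/k\ge(1-s^*)/2$ for large $k$.

So $v_j$ is optimal. A typical buyer pays at most $\min\{v_{\theta_u},v_{J+m}\}$, and $v_{J+m}\to Q(s^*)$. Taking expectations proves part 2. ∎

## Appendix F. Proof of Theorem 5

**Step 1: Certification rarely fails.** By (7), $\lambda-2>2\ln k$, so $h(\lambda-2)\ge k$. We claim that

$$
y_j\ge\lambda-\frac{j-1}{h(\lambda-2)}\ge\lambda-1\qquad\text{for } j\le k+1 .
$$

If this holds for some $j\le k$, then $y_{j+1}\ge\lambda-2>0$ by (A2), and (A1) gives it for $j+1$. Since $(s+2)h(s)\ge e^s$ for $s>0$, we obtain

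$$
1-\xi_{k+1}\le\frac{k}{\lambda h(\lambda-2)}\le ke^{2-\lambda}. \tag{A7}
$$

**Step 2: Buyers expect their friends to be certified.** Let $\mathcal E$ be the event that all degrees are at most $\ln n$. The seller observes whether $\mathcal E$ occurs.

Call the information of an unknown type-$j$ buyer $u$ *good* if he has at most $\ln n$ friends, including a friend $w_i$ of each type $i<j$. Condition on good information. The graph without $u$ is still a random graph, so $\mathcal E$ has probability $1-o(1)$.

If $w_i$ is known, he is certified. Otherwise, delete $u$ and all his friends except $w_i$. What remains is a random network with $n-O(\ln n)$ buyers, at least $\ln n$ of them known, conditioned only on the type of $w_i$. By Proposition 1 and symmetry, $w_i$ is certified in it with probability $\xi_{i+1}-o(1)$. The error is uniform, because Proposition 1 holds along every such sequence of sizes.

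Certification in an induced subgraph implies certification in $G$. A union bound and (A7) now give, uniformly over good information,

$$
\Pr(\mathcal E\text{ occurs and }u\in U_j\mid u\text{'s information})\ge1-k^2e^{2-\lambda}-o(1). \tag{A8}
$$

**Step 3: Induction on types.** Take $n$ large. Suppose that, almost surely on $\mathcal E$, all members of $C_1,\dots,C_{j-1}$ are truthful. By Lemma 2 and Fact A2, on $\mathcal E$ the members of $U_j$ are quoted at least $v_j$.

Given a buyer's information, his own randomization is independent of the network and the types. By (A8), any equilibrium action of a type-$j$ buyer with good information has expected surplus at most

$$
(v_k-v_1)\big(k^2e^{2-\lambda}+o(1)\big).
$$

This is less than $\kappa$ by (7), so he is truthful by Fact A1. On $\mathcal E$, every unknown member of $C_j$ has good information. This completes the induction.

The seller can therefore compute all floors on $\mathcal E$, and Fact A3 gives $R\ge F-o(1)$. The limit in (5) is at least $\xi_{k+1}W$, so (A7) finishes the proof. ∎

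## Appendix G. Proof of Proposition 2

Suppose that all buyers of type below $j$ are truthful, which is vacuous for $j=1$. An active tie at such a buyer leads to another truthful buyer of the same type. Hence a component that contains a type-$j$ buyer contains no lower type.

In that component, $v_j$ is never refused, so the price never falls below it. Type-$j$ buyers thus earn no surplus, and by Fact A1 they are truthful. By induction, all buyers are truthful.

Each component then consists of a single type $j$. Its first $k-j$ arrivals refuse, and the rest pay $v_j$. On the random network, the largest component of each type contains $(\rho(d/k)/k+o_p(1))n$ buyers, which gives the revenue bound. ∎
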